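# The Exact Energy–Distortion Tradeoff of Sensor Censoring for Compressive Sparse Signal Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract-*** **A network of $M$ sensors observes a $K$-sparse signal in $\mathbb R^N$. Each sensor forms one noisy linear measurement and decides by itself whether to transmit, and on average only $m\ll M$ sensors may do so. This paper gives an explicit formula for the asymptotically smallest reconstruction error, over all sensing vectors, all censoring rules and all decoders. Sparse sensing, a single threshold and a polynomial-time voting decoder attain it. If $M/K$ grows more slowly than every power of $N/K$, then $K\log(N/K)/\log(M/m)$ transmissions achieve the optimal error of a network in which all $M$ sensors report. If $M/K=(N/K)^{1/r}$ with $r$ not an integer, each recovered entry costs exactly $\lceil r\rceil$ transmissions. Operating with $\lceil r\rceil K$ transmissions then costs a factor $\lceil r\rceil/r$ in signal-to-noise ratio, which is less than 3 dB and which no local scheme can avoid. We also prove that sparse sensing vectors are necessary, and that central coordination gains nothing in the first regime but can remove the loss in the second.**

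# I. INTRODUCTION

*A. Overview*

A censoring sensor saves energy by transmitting only when its observation is informative. The idea was introduced for distributed detection [1] and later applied to estimation [2]. Wu, Yang and Wang [3] brought it to compressive sensing (CS). In their scheme a sensor uses a sparse sensing vector and tests whether its support meets that of the signal. It then sends its measurement, sends a hard decision, or stays silent. In their simulations, half of the sensors can do about as well as the whole network. They identify the global reconstruction error as a natural design criterion, but regard it as analytically out of reach and optimize local error probabilities instead. A cooperative variant appears in [4]. This leaves the basic question open: *how small can the reconstruction error be when only $m$ of the $M$ sensors transmit?*

Existing theory addresses neighboring questions. The limits of noisy CS [5-7], including those for sparse matrices [8-10], assume that every measurement is delivered. Few positive outcomes [11] and few tests per item [12-13] have been studied in group testing, where there are no amplitudes to estimate and no signal-to-noise ratio (SNR) to trade. Thresholding achieves sublinear communication for sparse normal means [14], but there each machine inspects all $N$ coordinates. Event-driven CS has recently shown large savings in experiments [15]. We know of no earlier result that determines the optimal error under a limit on the number of active sensors.

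*B. Paper Contribution*

We keep the signal model, the noise model and the error measure of [3], and we optimize over everything else.

1. We determine the optimal error up to $o(1)$ (Theorem 3.1). It is an explicit function of two normalized resources, the SNR and the number of transmissions. A vanishing fraction of active sensors can match the best uncensored network (Corollary 3.6). At fixed SNR, the threshold for vanishing error has the constant $2/3$ (Corollary 3.7).
2. We prove an integrality law (Lemma 3.5). Almost every recovered entry needs a whole number of transmissions of its own, each from a sensor on which it stands out above the noise. The resulting SNR penalty is missed by the usual mutual information bound. This is the main technical step.
3. We show that the sparse sensing proposed in [3] is necessary (Theorem 3.8), whereas hard decisions are not needed (Theorem 4.1). We also quantify the value of coordination among sensors, a question raised in [3] (Theorem 3.9).

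Several ingredients are borrowed. The threshold $2\log(N/K)$ in Lemma 3.3 is classical [16], and Lemma 3.4 is a rate-distortion argument in the style of [5-6]. Concentrating a weak signal into rare strong measurements is the principle of flash signaling [17]. Decoding by agreement among a coordinate's measurements appears in [18-20].

Section II states the problem. Section III gives the optimal error, the lower bounds and their consequences. Section IV describes the optimal scheme, Section V gives an example, and Section VI concludes.

## II. SYSTEM MODEL AND PROBLEM STATEMENT

The $i$th sensor holds a nonzero sensing vector $\mathbf\Phi_i\in\mathbb R^N$ and computes

$$z_i=\mathbf\Phi_i^T(\mathbf s+\mathbf v_i),\qquad 1\le i\le M, \tag{2.1}$$

where the $\mathbf v_i\sim\mathcal N(\mathbf 0,\sigma_v^2\mathbf I_N)$ are independent. It becomes *active* with probability $\chi_i(z_i)$, using private randomness, where $\chi_i:\mathbb R\to[0,1]$ is any measurable function. An active sensor sends the fusion center (FC) any message computed from $z_i$. The FC knows the design, sees which sensors are active, and outputs $\hat{\mathbf s}$.

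*Assumption 1:* The support $\mathcal T$ of $\mathbf s$ is a uniformly random $K$-subset of $\{1,\dots,N\}$. □

*Assumption 2:* Given $\mathcal T$, the nonzero entries are independent $\mathcal N(0,\sigma_s^2)$ variables, and $\mathbf s$ is independent of the noise. □

We study the optimal normalized mean square error

$$\mathrm{NMSE}^*\triangleq\inf\ E\{\|\hat{\mathbf s}-\mathbf s\|^2/\|\mathbf s\|^2\}\quad\text{subject to}\quad E\{\text{number of active sensors}\}\le m. \tag{2.2}$$

The infimum is over sensing vectors, censoring rules, messages and decoders. With natural logarithms, put

$$\rho=\frac{\sigma_s^2}{\sigma_v^2},\quad \gamma=\frac{K\rho}{N},\quad G=\frac{M\gamma}{K},\quad q=\frac mK,\quad \ell=\log\frac NK,\quad L=\log\frac Mm. \tag{2.3}$$

Here $\gamma$ is the sensor SNR of [3], and $G$ is the total network SNR per nonzero entry. All parameters may depend on $N$, and limits are taken as $N\to\infty$.

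*Assumption 3:* $K\to\infty$, $N/K\to\infty$, $M/N\to0$ and $m/M\to0$. □

*Assumption 4:* $\log(1+G)=o(\ell)$, and $\ell/\log(1+M/K)\to r\in(1,\infty]$, where $r$ is not an integer. □

*Remarks:*

(i) The ternary protocol of [3] is admissible in (2.2), with any decoder. A hard decision counts as a transmission, as it does in the fraction of active nodes reported there.

(ii) The uncensored error moves from $1$ to $0$ on the scale $G\asymp\ell$. Assumption 4 therefore covers this whole range of SNR, and far larger values as well.

## III. OPTIMAL RECONSTRUCTION ERROR UNDER CENSORING

Section III-A states the main theorem, and Section III-B gives the lower bounds behind it. Sections III-C and III-D derive consequences. Assumptions 1-3 are in force unless stated otherwise.

*A. Main Result*

Let $\varphi$ and $Q$ be the standard normal density and tail function. For $\xi\sim\mathcal N(0,1)$ put $\psi(t)=E\{\xi^2 1_{|\xi|>t}\}=2Q(t)+2t\varphi(t)$. For $x,y\in[0,\infty]$ define

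$$\Gamma(x,y)\triangleq\sup_{t>0}\ \min\Big\{1,\ xt^2,\ \frac{y}{2Q(t)}\Big\}\,\psi(t). \tag{3.1}$$

The function $\Gamma$ is nondecreasing, is constant in $y$ for $y\ge1$, and increases to $\Gamma(\infty,y)$ as $x\to\infty$. It satisfies $\Gamma(cx,cy)\le c\,\Gamma(x,y)$ for $c\ge1$, and $\Gamma(x,y)\le\min\{3x,\sqrt{3y}\}$. Hence it is continuous on $[0,\infty]^2$.

Next define

$$b(u)\triangleq\log\Big(1+\frac{M}{Ku}\Big)+\frac12\log\Big(1+\frac Gu\Big),\qquad d\triangleq\min\{u\in\mathbb N:\ u\,b(u)\ge\ell\}. \tag{3.2}$$

When $Ku$ sensors are active, the two terms of $b(u)$ measure the information in the identity of a transmitter and in its value. Thus $d$ is the number of transmissions that locate one nonzero entry. The function $ub(u)$ is increasing, and

$$b(u)-\tfrac32\log R\le b(Ru)\le b(u)\qquad(R\ge1). \tag{3.3}$$

Under Assumption 4, $d\to\infty$ if $r=\infty$, and eventually $d=\lceil r\rceil$ otherwise.

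***Theorem 3.1:*** Under Assumptions 1-4,

$$\boxed{\ \mathrm{NMSE}^*=1-\Gamma\Big(\frac{G}{2\max\{\ell,\ dL\}},\ \frac{m}{dK}\Big)+o(1).\ } \tag{3.4}$$

If the set in (3.2) is empty, then $d=\infty$ and both arguments of $\Gamma$ are zero.

*[Proof]:* See Appendix F. □

The formula describes the optimal strategy. The network senses a fraction $f$ of the coordinates and recovers those whose magnitude exceeds $t\sigma_s$. This captures a fraction $f\psi(t)$ of the signal energy. The SNR imposes $f\le xt^2$, and the transmission budget imposes $2fQ(t)\le y$.

*B. Lower Bounds for Arbitrary Schemes*

Fix an integer $C\ge2$. For any scheme, let $\mathcal L$ list the indices of the $CK$ largest entries of $\hat{\mathbf s}$ in magnitude. Let $J$ be a uniformly chosen element of $\mathcal T$, and let $\xi=s_J/\sigma_s$. Define

$$c_{ij}=\sqrt\rho\,\Phi_{ij}/\|\mathbf\Phi_i\|,\qquad e_j=\sum_i c_{ij}^2. \tag{3.5}$$

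The column energies $e_j$ have average $G$. The first lemma reduces the problem to two properties of the list.

***Lemma 3.2:*** Let $\Lambda>0$ satisfy $G/(2\Lambda)\to x\in[0,\infty]$. Suppose that, for all $C$ and all $\varepsilon\in(0,1)$,

$$\limsup\Pr\{J\in\mathcal L\}\le y, \tag{3.6}$$

$$\Pr\{J\in\mathcal L,\ \xi^2e_J\le2(1-\varepsilon)\Lambda\}\to0. \tag{3.7}$$

Then $\liminf\mathrm{NMSE}\ge1-\Gamma(x,y)$. If $y=0$, condition (3.6) alone suffices.

*[Proof]:* See Appendix A. □

***Lemma 3.3:*** Every sequence of schemes, censored or not, satisfies (3.7) with $\Lambda=\ell$.

*[Proof]:* See Appendix B. □

***Lemma 3.4:*** Every sequence of admissible schemes satisfies (3.6) with $y=\limsup q/(d-1)$.

*[Proof]:* See Appendix C. □

These bounds suffice when $r=\infty$. For finite $r$ neither is tight in general, and the next lemma strengthens both.

***Lemma 3.5:*** Let Assumption 4 hold with $r<\infty$, and let $\liminf L/\ell>0$. Every sequence of admissible schemes satisfies (3.6) with $y=\limsup q/d$, and (3.7) with $\Lambda=dL$.

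*[Proof]:* See Appendix D. □

*C. The Cost of Censoring*

When $r=\infty$, formula (3.4) simplifies to

$$\mathrm{NMSE}^*=1-\Gamma\Big(\frac G{2\ell},\ \frac{m\,[L+\frac12\log(1+\gamma M/m)]}{K\ell}\Big)+o(1), \tag{3.8}$$

as shown in Appendix F. We first compare with the best network in which every sensor reports.

***Corollary 3.6:*** Let Assumption 4 hold, with $G/(2\ell)\to x_0\in(0,\infty)$ and $M/(K\ell)\to\infty$.

(a) Without censoring, the optimal error tends to $1-\Gamma(x_0,\infty)$.

(b) If $r=\infty$ and $mL/(K\ell)\to\lambda$, then $\mathrm{NMSE}^*\to1-\Gamma(x_0,\lambda)$. In particular, censoring is asymptotically lossless whenever

$$m\log(M/m)\ge K\log(N/K). \tag{3.9}$$

(c) If $r<\infty$, $m\ge\lceil r\rceil K$ and $L/\ell\to\kappa$, then

$$\mathrm{NMSE}^*\to1-\Gamma\big(x_0/\max\{1,\lceil r\rceil\kappa\},\ \infty\big). \tag{3.10}$$

Censoring is then lossless if and only if $\lceil r\rceil\kappa\le1$. The SNR loss is at most $\lceil r\rceil/r<2$, and it equals $\lceil r\rceil/r$ when $m=O(K)$.

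*[Proof]:* See Appendix G. □

At fixed sensor SNR, the value of a transmission carries half as much information as the identity of its sender. This gives the following threshold.

***Corollary 3.7:*** Let $\gamma>0$ be fixed, let $\log(1+M/K)=o(\ell)$, and let $mL/(K\ell)\to\lambda$. Then $\mathrm{NMSE}^*\to1-\psi(t)$, where $2Q(t)=\min\{1,3\lambda/2\}$. The error vanishes if and only if $\lambda\ge2/3$, whatever the value of $\gamma$.

*[Proof]:* See Appendix G. □

*D. Sparse Sensing and Coordination*

A good censoring rule cannot compensate for sensing vectors that are too spread out.

***Theorem 3.8:*** Let $G=O(\ell)$ and $M\ge K\ell$. If $\max_{i,j}c_{ij}^2=o(L)$, then every admissible choice of censoring rules and decoder has $\mathrm{NMSE}\ge1-o(1)$.

*[Proof]:* See Appendix H. □

For the sensing vectors of [3], with $K_c$ nonzero entries $\pm1$, we have $\max c_{ij}^2=\rho/K_c$. Nontrivial recovery in this range thus requires $K_c=O(\rho/L)$. Fully dense vectors recover nothing.

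Now suppose that a central scheduler sees all of $z_1,\dots,z_M$ at no cost and selects the sensors that send their measurements, at most $m$ on average.

***Theorem 3.9:*** Let Assumption 4 hold. If $r=\infty$, the optimal error with a central scheduler is still (3.4). If $r<\infty$ and $m/K\to\infty$, it is $1-\Gamma(G/(2\ell),\infty)+o(1)$.

*[Proof]:* See Appendix H. □

So when $m/K\to\infty$, the loss in (3.10) is exactly the price of deciding locally.

## IV. OPTIMAL SENSING AND SIGNAL RECONSTRUCTION

In this section we rescale so that $\sigma_s=1$. The scheme has fixed parameters $f\in(0,1]$, $0<t<A$ and $\eta\in(0,1/4)$, and an integer parameter $u$ that may grow with $N$.

*A. Sensing and Censoring*

Only the first $N'=\lfloor fN\rfloor$ coordinates are sensed. Form $u$ layers of $n=\lfloor M/u\rfloor$ sensors, and keep any remaining sensors silent. Independently in each layer, partition the sensed coordinates uniformly at random into $n$ cells whose sizes differ by at most one, with one cell per sensor. On its cell, $\mathbf\Phi_i$ has independent entries uniform on $[1,1+\eta]$. Elsewhere it is zero.

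Sensor $i$ sends $z_i$ if $|z_i|>t$ and is otherwise silent. This is the rule of [3, Theorem 3.4] with the lower threshold set to zero, so that silence takes over the role of the hard decision.

*B. Reconstruction*

Consider a sensed coordinate $j$ and a layer, and let $i$ be the sensor of that layer whose cell contains $j$. The layer *votes* for $a\in\mathbb R$ if $i$ is active and $|z_i/\Phi_{ij}-a|\le\Delta$, where

$$\Delta=\varsigma L^{1/4},\qquad \varsigma=(1+\eta)\sqrt{w/\rho},\qquad w=\lceil N'/n\rceil. \tag{4.1}$$

If some $a\in[-A,A]$ receives at least $u'=\lceil(1-\eta)u\rceil$ votes, the FC *accepts* $j$ and sets $\hat s_j$ to the smallest such $a$. All other entries of $\hat{\mathbf s}$ are zero. By sorting, this takes $O(Nu\log 2u)$ operations.

*C. Performance Guarantee*

***Theorem 4.1:*** Fix $f$, $t$ and $\varepsilon>0$. Suppose that, for all large $N$,

$$q\ge(1+\varepsilon)\,2Q(t)fu, \tag{4.2}$$

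$$Gt^2\ge2(1+\varepsilon)f\max\{\ell,uL\}, \tag{4.3}$$

$$u\,b(u)-\tfrac12\log(1+G/u)\ge(1+\varepsilon)\ell. \tag{4.4}$$

If $\eta$ is small enough and $N$ is large, every realization of the design meets the budget $m$, and the error averaged over designs is at most $1-f[\psi(t)-\psi(A)]+o(1)$. Consequently $\limsup\mathrm{NMSE}^*\le1-f\psi(t)$.

*[Proof]:* See Appendix E. □

*Remark:* Theorem 4.1 and Lemmas 3.2-3.4 do not use Assumption 4. Up to subsequences, the cases that it excludes have $d$ constant. There $u=d+2$ satisfies (4.4) for small $\varepsilon$, by (3.3). Hence

$$\Gamma\Big(\frac{G}{2\max\{\ell,(d+2)L\}},\frac q{d+2}\Big)-o(1)\le1-\mathrm{NMSE}^*\le\Gamma\Big(\frac G{2\ell},\frac q{d-1}\Big)+o(1).$$

We do not claim an exact formula in these cases. □

## V. NUMERICAL ILLUSTRATION

Take $K=N^{1/4}$, $M=N^{3/4}$ and $G=8\ell$, so that $r=3/2$ and $d=2$. The table lists limits computed from the results above; they are not simulations.

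| Transmissions $m$ | Arguments of $\Gamma$ | Limiting optimal NMSE |
|---|---|---|
| $M$ (no censoring) | $(4,\infty)$ | 0.031 |
| $\sqrt M$ | $(4,\infty)$ | 0.031 |
| $2K$ | $(3,1)$ | 0.046 |
| $K$ | $(3,1/2)$ | 0.071 |
| $K/2$ | $(3,1/4)$ | 0.276 |

Here $\sqrt M$ transmissions lose nothing, and no smaller power of $M$ has this property. Going down to $2K$ transmissions costs $1.25$ dB of SNR. With dense $\pm1$ sensing vectors, the optimal error tends to $1$ for every $m=o(M)$.

## VI. CONCLUSIONS

The global reconstruction error of a censored CS network can be optimized exactly in the large-system limit. The optimum uses sparse sensing, one threshold and voting. Censoring down to a vanishing fraction of active sensors can be lossless. When a bounded number of transmissions locates an entry, integrality can force an SNR loss, which stays below 3 dB. The analysis is first order and assumes ideal links and equal cost per transmission. Exact formulas outside Assumptions 3 and 4, and finite-size corrections, are not addressed here.

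# APPENDIX

We take $\sigma_s=1$. List the support and the amplitudes in uniformly random order as $(J_k,\xi_k)$, $1\le k\le K$, with $(J,\xi)=(J_1,\xi_1)$. For any random variable $0\le X\le\|\mathbf s\|^2$,

$$\big|E\{X/\|\mathbf s\|^2\}-E\{X\}/K\big|\le E\big|1-\|\mathbf s\|^2/K\big|\le\sqrt{2/K}. \tag{0.1}$$

In the lower bounds we divide $z_i$ by $\sigma_v\|\mathbf\Phi_i\|$, which gives

$$z_i=\theta_i+g_i,\qquad\theta_i=\sum_kh_{ik},\qquad h_{ik}=c_{iJ_k}\xi_k,$$

with independent standard normal $g_i$. Since $\sum_jc_{ij}^2=\rho$,

$$E\theta_i^2=\sum_kEh_{ik}^2=\gamma,\qquad\sum_{k\ne k'}E\{h_{ik}^2h_{ik'}^2\}\le\frac{K(K-1)\rho^2}{N(N-1)}\le\gamma^2. \tag{0.2}$$

We may assume that the FC receives $U_i=z_i$ from each active sensor and $U_i=*$ from each silent one, since it can then generate any other message itself. We may also fix the randomness of the decoder, so that $\mathcal L$ is a function of $\mathbf U=(U_i)$. Write $D(\cdot\|\cdot)$ for relative entropy. Maximizing over $z$ shows that, for $P>0$,

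$$\varphi(z-\theta)\le\sqrt{1+P}\;e^{\theta^2/(2P)}\,\varphi_{1+P}(z), \tag{0.3}$$

where $\varphi_{1+P}$ is the $\mathcal N(0,1+P)$ density.

*A. Proof of Lemma 3.2*

*Step 1: from the error to the list.* Let $a$ be the smallest $|\hat s_j|$ in the list. At least $(C-1)K$ listed indices lie outside $\mathcal T$, so

$$\|\hat{\mathbf s}-\mathbf s\|^2\ge\sum_{j\in\mathcal T\setminus\mathcal L}\big[(|s_j|-a)_+^2+(C-1)a^2\big]\ge(1-1/C)\sum_{j\in\mathcal T\setminus\mathcal L}s_j^2.$$

By (0.1),

$$\mathrm{NMSE}\ge(1-1/C)\big(1-E\{\xi^21_{J\in\mathcal L}\}\big)-o(1). \tag{A.1}$$

Any event $\mathcal E$ satisfies $E\{\xi^21_{\mathcal E}\}\le\sqrt{3\Pr\mathcal E}$. This settles the case $y=0$. By (3.7), it also lets us replace $\{J\in\mathcal L\}$ in (A.1) by

$$\mathcal E=\{J\in\mathcal L,\ \xi^2e_J>2(1-\varepsilon)\Lambda\}.$$

Define $t_j\in(0,\infty]$ by $2Q(t_j)=\Pr\{\mathcal E\mid J=j\}$. Then $t_j^{-2}\le e_j/(2(1-\varepsilon)\Lambda)$. Among events of a given probability, a tail event of $|\xi|$ captures the most of $E\xi^2$. Therefore, for large $N$,

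$$E\{\xi^21_{\mathcal E}\}\le E\psi(t_J),\qquad Et_J^{-2}\le\frac G{2(1-\varepsilon)\Lambda},\qquad E\{2Q(t_J)\}\le\min\{y,1\}+\varepsilon. \tag{A.2}$$

*Step 2: an extremal problem.* For finite $x',y'\ge0$, let $V(x',y')$ be the maximum of $E\psi(T)$ over laws on $[0,\infty]$ with $ET^{-2}\le x'$ and $E\{2Q(T)\}\le y'$. The maximum exists by compactness. We claim that $V\le\Gamma$ when $x',y'>0$.

The function $V$ is concave and nondecreasing, so it has a supergradient $(\lambda,\nu)\ge0$ at $(x',y')$. Put $h(t)=\psi(t)-\lambda t^{-2}-2\nu Q(t)$. Applying the supergradient inequality to point masses gives $h\le V(x',y')-\lambda x'-\nu y'$ on $(0,\infty]$. An optimal law has no mass at $0$, and its $Eh(T)$ is at least this bound. It is therefore supported on maximizers of $h$. Now

$$h'(t)=2t^{-3}\big[\lambda-t^3(t^2-\nu)\varphi(t)\big].$$

The function $t^3(t^2-\nu)\varphi(t)$ is negative on $(0,\sqrt\nu)$ and strictly log-concave on $(\sqrt\nu,\infty)$. Hence $h'$ changes from positive to negative at most once, and $h$ has at most one finite maximizer $t$. The optimal law puts some mass $f$ at $t$ and the rest at $\infty$. Its constraints read $f\le x't^2$ and $2fQ(t)\le y'$, which proves the claim.

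Apply the claim to (A.2) and use the continuity of $\Gamma$. Letting $\varepsilon\to0$ and $C\to\infty$ in (A.1) finishes the proof. □

*B. Proof of Lemma 3.3*

Condition on $\xi_1$ and on $(J_k,\xi_k)_{k\ge2}$. Then $J$ is uniform on $N-K+1$ indices. Let $P_j$ be the law of $\mathbf z$ when $J=j$, and let $P_0$ be its law with the first entry deleted.

Under $P_j$, the variable $\log(dP_j/dP_0)$ is normal with mean $\xi^2e_j/2$ and variance $\xi^2e_j$. If $\xi^2e_j\le2(1-\varepsilon)\ell$, Chebyshev's inequality shows that it exceeds $(1-\varepsilon/2)\ell$ with probability at most $8/(\varepsilon^2\ell)$. For such $j$,

$$P_j\{j\in\mathcal L\}\le e^{(1-\varepsilon/2)\ell}P_0\{j\in\mathcal L\}+8/(\varepsilon^2\ell).$$

Since $\sum_jP_0\{j\in\mathcal L\}\le CK$, the probability in (3.7) is at most $2Ce^{-\varepsilon\ell/2}+8/(\varepsilon^2\ell)$ for large $N$. □

*C. Proof of Lemma 3.4*

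Let $\mathcal S$ be the active set. Given $\mathbf s$, the density of $(\mathcal S,\mathbf z_{\mathcal S})$ is at most $\prod_{i\in\mathcal S}\varphi(z_i-\theta_i)$. This holds even if $\mathcal S$ is chosen centrally.

Compare with the reference law in which sensors are active independently with probability $m/M\le1/2$ and send $\mathcal N(0,1+P)$ values, where $P=G/q$. By (0.2) and (0.3), the mutual information satisfies

$$I(\mathbf s;\mathbf U)\le mL+2m+\frac m2\log(1+P)+\frac{M\gamma}{2P}\le m\,(b(q)+3). \tag{C.1}$$

Let $X=|\mathcal T\cap\mathcal L|$. If $\mathbf U$ were independent of $\mathbf s$, expanding $\prod_k\big(1+(e^\ell-1)1_{J_k\in\mathcal L}\big)$ would give $Ee^{\ell X}\le(1+e^\ell CK/N)^K=(1+C)^K$. The Donsker–Varadhan inequality thus yields

$$K\ell\Pr\{J\in\mathcal L\}=\ell\,EX\le I(\mathbf s;\mathbf U)+K\log(1+C). \tag{C.2}$$

Since $b(q)\ge L\to\infty$, we obtain $\Pr\{J\in\mathcal L\}\le(1+o(1))\,qb(q)/\ell+o(1)$.

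There is nothing to prove if $y\ge1$. Otherwise fix $1\le R<1/y$. Eventually $Rq\le d-1$, so (3.2) and (3.3) give

$$\ell>Rq\,b(Rq)\ge(1-o(1))\,R\,q\,b(q). \tag{C.3}$$

Hence $\limsup\Pr\{J\in\mathcal L\}\le1/R$. Let $R\uparrow1/y$. □

*D. Proof of Lemma 3.5*

We first delete all weak contributions $h_{ik}$, at a small cost in relative entropy. In the resulting model, a counting argument shows that recovering many entries from fewer than $d$ transmissions each is exponentially unlikely. That bound is strong enough to transfer back to the true model.

Let $P_{i,\theta}$ be the law of $U_i$ when $z_i\sim\mathcal N(\theta,1)$, and put $p_i=E\chi_i(g_i)$. Given the support, $z_i\sim\mathcal N(0,1+v)$ with $Ev=\gamma$, and this density is at least $\varphi/\sqrt{1+v}$. By Jensen's inequality and the budget,

$$\sum_ip_i\le m\sqrt{1+\gamma}. \tag{D.1}$$

***Lemma D.1:*** Let $\tau\ge2$, $0<\varepsilon<1$ and $p_i\le e^{-\tau^2/2}$. For an absolute constant $C_0$,

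$$D(P_{i,\theta}\|P_{i,0})\le C_0\,\tau^2e^{-\varepsilon^2\tau^2/4}\,\theta^2\qquad\text{whenever }|\theta|\le(1-\varepsilon)\tau.$$

*[Proof]:* Given after the main argument. □

Fix $\varepsilon\in(0,1/6)$, and put $\tau^2=2(1-\varepsilon)L$ and $\bar p=e^{-\tau^2/2}$. Take $N$ so large that $\varepsilon\tau\ge1$. By Assumption 4,

$$M\gamma=KG\le Ke^{o(\ell)},\qquad\gamma\le e^{-\ell/r+o(\ell)}. \tag{D.2}$$

Call sensor $i$ *quiet* if $p_i\le\bar p$. By (D.1), at most $2Me^{-\varepsilon L}$ sensors are not quiet. Define

$$\mathcal H_k=\{i\text{ quiet}:\ |h_{ik}|>(1-2\varepsilon)\tau\},\qquad\tilde\theta_i=\sum_{k:\ i\in\mathcal H_k}h_{ik}.$$

Let $\mathbb P$ be the joint law of $(J_k,\xi_k)_k$ and $\mathbf U$. Let $\tilde{\mathbb P}$ be the law obtained when every $\theta_i$ is replaced by $\tilde\theta_i$.

*Step 1: $D(\mathbb P\|\tilde{\mathbb P})=o(K)$.* This divergence equals $\sum_iED(P_{i,\theta_i}\|P_{i,\tilde\theta_i})$. By data processing,

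$$D(P_{i,\theta_i}\|P_{i,\tilde\theta_i})\le(\theta_i-\tilde\theta_i)^2/2. \tag{D.3}$$

A sensor that is not quiet therefore contributes at most $\gamma/2$.

For a quiet sensor put $w_k=h_{ik}1_{i\notin\mathcal H_k}$ and $W=\sum_kw_k=\theta_i-\tilde\theta_i$. Given $(J_k)_k$, the $w_k$ are independent and symmetric. Let $\mathcal F$ be the event that $i\in\bigcup_k\mathcal H_k$ or $|W|>(1-\varepsilon)\tau$. Outside $\mathcal F$ we have $\tilde\theta_i=0$, and Lemma D.1 applies. On $\mathcal F$ we use (D.3), so we must bound $E\{W^21_{\mathcal F}\}$.

If $\mathcal F$ holds and $w_k\ne0$, then either $|h_{ik'}|>1$ for some $k'\ne k$, or $|W-w_k|>\varepsilon\tau\ge1$. By (0.2),

$$\sum_kE\{w_k^21_{\mathcal F}\}\le\sum_kE\Big\{w_k^2\Big[\sum_{k'\ne k}h_{ik'}^2+(W-w_k)^2\Big]\Big\}\le2\gamma^2.$$

Moreover $\Pr\mathcal F\le2\gamma$ and $E(\sum_{k\ne k'}w_kw_{k'})^2\le2\gamma^2$. By Cauchy–Schwarz, the cross terms of $W^2$ contribute at most $2\gamma^{3/2}$. Altogether,

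$$D(\mathbb P\|\tilde{\mathbb P})\le M\gamma\big[e^{-\varepsilon L}+C_0\tau^2e^{-\varepsilon^2\tau^2/4}+\gamma+\sqrt\gamma\big].$$

The bracket is $e^{-\Omega(\ell)}$, so (D.2) completes the step.

*Step 2: counting under $\tilde{\mathbb P}$.* Call a sensor *marked* if it is active or lies in at least two of the sets $\mathcal H_k$. Let $n_k$ be the number of marked sensors in $\mathcal H_k$. Fix $\delta\in(0,1)$ and put $k_0=\lceil\delta K\rceil$. Let $\mathcal E$ be the event that at least $k_0$ indices $k$ satisfy both $J_k\in\mathcal L$ and $n_k\le d-1$.

Put $P=(1+G)\ell$, and let

$$\mathcal G=\Big\{\bar p\sum_k|\mathcal H_k|\le K,\quad\sum_i\tilde\theta_i^2\le KP\Big\}.$$

Both sums have mean at most $KG$, and $\bar pG\to0$. Hence $\mathbb P(\mathcal G)\to1$.

Consider deterministic sets $\mathcal B\subset\{1,\dots,K\}$ and $\mathcal W\subset\{1,\dots,M\}$ with $|\mathcal B|=k_0$ and $|\mathcal W|\le(d-1)k_0$. Write $\mathcal H_{\mathcal B}=\bigcup_{k\in\mathcal B}\mathcal H_k$. Let $\mathcal E_{\mathcal B,\mathcal W}$ be the event that $\mathcal G$ holds, that $J_k\in\mathcal L$ for all $k\in\mathcal B$, and that $\mathcal W$ is the set of marked sensors in $\mathcal H_{\mathcal B}$. These events cover $\mathcal E\cap\mathcal G$.

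Define a law $\mathbb Q_{\mathcal B,\mathcal W}$ with the same signal distribution and the same censoring rules, as follows. Sensors in $\mathcal W$ observe independent $\mathcal N(0,1+P)$ variables. Every other sensor observes $g_i+\sum_{k\notin\mathcal B:\,i\in\mathcal H_k}h_{ik}$. On $\mathcal E_{\mathcal B,\mathcal W}$ we bound the likelihood ratio $d\tilde{\mathbb P}/d\mathbb Q_{\mathcal B,\mathcal W}$ sensor by sensor.

- If $i\notin\mathcal H_{\mathcal B}$, the two laws agree and the factor is $1$.
- If $i\in\mathcal H_{\mathcal B}\setminus\mathcal W$, the sensor is quiet and silent, and its mean under $\mathbb Q_{\mathcal B,\mathcal W}$ is zero. The factor is at most $(1-\bar p)^{-1}\le e^{2\bar p}$.
- If $i\in\mathcal W$, the factor is at most $\sqrt{1+P}\,e^{\tilde\theta_i^2/(2P)}$, because censoring preserves (0.3).

By the definition of $\mathcal G$, the product is at most $e^{3K}(1+P)^{(d-1)k_0/2}=e^{o(K\ell)}$.

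Under $\mathbb Q_{\mathcal B,\mathcal W}$, the list is conditionally independent of $(J_k)_{k\in\mathcal B}$ given $(J_k,\xi_k)_{k\notin\mathcal B}$. It contains all these $k_0$ indices with probability at most $(CK/(N-K))^{k_0}=e^{-k_0\ell+O(K)}$.

There are at most $2^K$ choices of $\mathcal B$, and at most $(eM/k_0)^{(d-1)k_0}$ choices of $\mathcal W$. Since $d-1<r$, for large $N$,

$$\tilde{\mathbb P}(\mathcal E\cap\mathcal G)\le\exp\Big\{-k_0\ell\Big(1-\frac{d-1}r-o(1)\Big)\Big\}\le e^{-K}.$$

*Step 3: returning to $\mathbb P$.* Data processing applied to the indicator of $\mathcal E\cap\mathcal G$ gives

$$\mathbb P(\mathcal E\cap\mathcal G)\le\big(D(\mathbb P\|\tilde{\mathbb P})+\log2\big)/K\to0.$$

Thus $\mathbb P(\mathcal E)\to0$. Since $\delta$ is arbitrary and the labels $k$ are exchangeable,

$$\Pr\{J\in\mathcal L,\ n_1\le d-1\}\to0. \tag{D.4}$$

If $n_1\ge d$, then $\xi^2e_J>d(1-2\varepsilon)^2\tau^2\ge2(1-5\varepsilon)dL$. Since $\varepsilon$ is arbitrary, (D.4) proves (3.7).

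Finally, $\sum_kn_k\le|\mathcal S|+\sum_{k\ne k'}|\mathcal H_k\cap\mathcal H_{k'}|$. By (0.2) and (D.2), the right side has mean at most $m+M\gamma^2=m+o(K)$. Therefore $\Pr\{n_1\ge d\}\le q/d+o(1)$, and (D.4) proves (3.6). □

*[Proof of Lemma D.1]:* Write $\chi=\chi_i$ and $p(\theta)=E\chi(\theta+g)$. For $0\le\theta\le(1-\varepsilon)\tau$, splitting the integral at $z=\tau$ gives

$$p(\theta)\le p(0)e^{\theta\tau-\theta^2/2}+Q(\tau-\theta)\le p_*\triangleq2e^{-\varepsilon^2\tau^2/2}.$$

Negative $\theta$ is handled in the same way. Also $|p'(\theta)|=|E\{g\chi(\theta+g)\}|\le\sqrt{p_*}$ on this range.

The divergence is the $P_{i,0}$-mean of $F(R)=R\log R-R+1$, where $R$ is the likelihood ratio. Since $F(R)\le(R-1)^2$, silence contributes at most $(p(\theta)-p(0))^2/(1-p(0))\le2\theta^2p_*$.

For a transmitted value, $R=e^Y$ with $Y=\theta(z-\theta/2)$, and $F(e^Y)=\int_0^Yve^v\,dv\le Y^2(1+e^Y)/2$. Transmitted values therefore contribute at most

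$$\frac{\theta^2}2\Big[E\{\chi(g)(g-\theta/2)^2\}+E\{\chi(\theta+g)(g+\theta/2)^2\}\Big].$$

By Cauchy–Schwarz this is $O(\theta^2\tau^2\sqrt{p_*})$. □

*E. Proof of Theorem 4.1*

Implied constants may depend on the fixed parameters. By (4.2), $Ku/M=O(e^{-L})$. Hence $n\sim M/u$ and $w\sim fNu/M\to\infty$.

The noise in $z_i$ is $\sigma_v\|\mathbf\Phi_i\|g_i$, where $g_i$ is standard normal and independent of the design, and $\sigma_v\|\mathbf\Phi_i\|\le\varsigma$. We have $\varsigma^{-2}\sim G/((1+\eta)^2fu)$. For small $\eta$, (4.3) gives

$$Z\triangleq t^2/(2\varsigma^2)\ge(1+\varepsilon/2)\max\{\ell/u,L\}. \tag{E.1}$$

In particular $\Delta\to0$. Put $b_1=\log(1+M/(Ku))$ and $b_2=\frac12\log(1+G/u)$. Then $b_1\ge L-O(1)$ and $b_2=\log(1/\varsigma)+O(1)=o(Z)$.

*Budget.* Fix any realization of the design. Sensors whose cells miss $\mathcal T$ make at most $Me^{-Z}=o(m)$ transmissions on average. A cell contains exactly one support element with probability at most $Kw/N$, and then $z_i$ is normal with variance at most $(1+\eta)^2+\varsigma^2$. It contains two or more with probability at most $(Kw/N)^2$. Since $Kw/N\sim fKu/M\to0$, the expected number of transmissions is at most

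$$fKu\,\big[2Q(t/(1+\eta))+o(1)\big]+o(m).$$

By (4.2), this is eventually below $m$ if $\eta$ is small.

From now on fix $\mathbf s$ and average over the design and the noise. All estimates are uniform in $\mathbf s$.

*Sensed coordinates in $\mathcal T$.* Call a layer *clean* for $j$ if the cell of $j$ contains no other support element and its noise has magnitude at most $\Delta$. A layer fails to be clean with probability at most $O(Ku/M)+2Q(L^{1/4})=o(1)$. By Markov's inequality, at least $u'$ layers are clean with probability $1-o(1)$.

On this event any accepted value receives a vote from a clean layer, because $u'>u/2$. It therefore lies within $2\Delta$ of $s_j$. If also $t+\Delta<|s_j|\le A$, every clean layer votes for $s_j$, so $j$ is accepted. Since $|\hat s_j|\le A$ always,

$$E\{(\hat s_j-s_j)^2\mid\mathbf s\}\le s_j^2\,1_{|s_j|\notin(t+\Delta,A]}+o(1)(1+s_j^2). \tag{E.2}$$

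*Sensed coordinates outside $\mathcal T$.* If such a $j$ is accepted, there is a grid point $a\in\Delta\mathbb Z\cap[-A,A]$ for which at least $u'$ layers satisfy

$$|z_i|>t,\qquad|z_i-a\Phi_{ij}|\le3\Delta. \tag{E.3}$$

For large $N$ this forces $|a|\ge t/2$. Fix such an $a$ and one layer. If the cell of $j$ misses $\mathcal T$, then (E.3) has probability at most $e^{-Z}$.

The cell meets $\mathcal T$ with probability $O(Ku/M)$. In that case, condition on the partition, on $g_i$, and on all weights other than $\Phi_{ij}$. This fixes $\mathbf\Phi_i^T\mathbf s$, and (E.3) requires $|\mathbf\Phi_i^T\mathbf s-a\Phi_{ij}|\le3\Delta+\varsigma|g_i|$. Since $\Phi_{ij}$ is uniform, this has probability $O(\Delta)$ after averaging over $g_i$.

Each layer therefore satisfies (E.3) with probability at most

$$\beta=e^{-Z}+O(\Delta Ku/M)\le e^{-Z}+e^{-(1-o(1))b_1-b_2}.$$

The layers are independent given $\mathbf s$, and the grid has $O(e^{b_2})$ points. So $j$ is accepted with probability $O(e^{b_2}2^u\beta^{u'})$. Note that $u'-1\ge(1-2\eta)(u-1)$ and that $Z,b_1\to\infty$. The negative logarithm of the acceptance probability is thus at least

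$$(1-2\eta-o(1))\min\{uZ,\ ub_1+(u-1)b_2\}.$$

By (E.1) and (4.4), this exceeds $(1+\varepsilon/4)\ell$ for small $\eta$. The expected number of false acceptances is then $o(K)$, and each adds at most $A^2$ to the squared error.

*Total error.* Summing over all coordinates,

$$E\{\|\hat{\mathbf s}-\mathbf s\|^2\mid\mathbf s\}\le\|\mathbf s\|^2-\sum_{j\le N'}s_j^21_{t+\Delta<|s_j|\le A}+o(1)(K+\|\mathbf s\|^2).$$

Divide by $\|\mathbf s\|^2$, and use (0.1) and $E\{K/\|\mathbf s\|^2\}=K/(K-2)$. This gives the stated bound. Some realization of the design does at least as well as the average, and $A$ is arbitrary. □

*F. Proof of Theorem 3.1 and of (3.8)*

Put $\Lambda=\max\{\ell,dL\}$. By compactness and the continuity of $\Gamma$, we may assume that $G/(2\Lambda)\to x$ and $q/d\to y$, and that $L/\ell$ converges, all in $[0,\infty]$.

*Lower bound.* We verify the hypotheses of Lemma 3.2 in three cases.

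- Let $r=\infty$. Since $d\to\infty$, Lemma 3.4 gives (3.6), which suffices if $y=0$. If $y>0$, then $L\le b(d-1)+O(1)$. Together with $(d-1)b(d-1)<\ell$, this gives $\Lambda\sim\ell$. Lemma 3.3 then gives (3.7).
- Let $r<\infty$ and $L/\ell\to0$. Then $q=e^{-L}M/K\to\infty$, so (3.6) is trivial. Eventually $\Lambda=\ell$, and Lemma 3.3 applies.
- Let $r<\infty$ and $\lim L/\ell>0$. Lemma 3.5 gives (3.6), and Lemmas 3.3 and 3.5 together give (3.7).

*Upper bound.* If $x=0$ or $y=0$, take $\hat{\mathbf s}=\mathbf 0$. Otherwise fix $t>0$ and $0<f<\min\{1,xt^2,y/(2Q(t))\}$, and take $\varepsilon$ small.

If $r<\infty$, choose $u=d$. The left side of (4.4) is at least $d\log(M/(Kd))\sim d\ell/r$, and $d>r$.

If $r=\infty$, choose $u=\lceil(1+2\varepsilon)d\rceil$. Since $y>0$, we have $b(d)\ge L-O(1)\to\infty$. By (3.3), the left side of (4.4) is at least $(u-1)b(u)\ge(1+2\varepsilon-o(1))\ell$.

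In both cases (4.2) and (4.3) follow from the choice of $f$. Apply Theorem 4.1 and optimize over $f$ and $t$. This proves (3.4).

*Proof of (3.8).* Let $r=\infty$. The second argument of $\Gamma$ in (3.8) is $(1+o(1))\,qb(q)/\ell$. If $y=0$, it tends to zero by (C.3). If $0<y<\infty$, it tends to $y$ by (3.2) and (3.3). If $y=\infty$, then eventually $qb(q)\ge\ell$, and $\Gamma$ is constant in its second argument beyond $1$. Finally, $\Lambda\sim\ell$ whenever $y>0$. □

*G. Proof of Corollaries 3.6 and 3.7*

For Corollary 3.6(a), the lower bound follows from Lemmas 3.2 and 3.3, whose proofs do not use the budget. For the upper bound, apply Theorem 4.1 with the budget defined by $L=\min\{\sqrt\ell,\frac12\log(M/(K\ell))\}$ and with $u=\lceil\ell/L\rceil$. Then $q/u\to\infty$, $uL\sim\ell$ and $u\log(M/(Ku))\ge2\ell$. So (4.2)-(4.4) hold, for small $\varepsilon$, whenever $f<\min\{1,x_0t^2\}$.

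For (b), use (3.8). If $\lambda<\infty$, then $q=o(\ell)$, and $G=O(\ell)$ gives $q\log(1+G/q)=o(\ell)$. The case $\lambda=\infty$ is immediate.

Part (c) is (3.4) with $d=\lceil r\rceil$. Here $\kappa\le1/r$, with equality if $m=O(K)$. The function $\Gamma(\cdot,\infty)$ is strictly increasing on $(0,\infty)$: when $x$ grows, the maximizing $t$ can be lowered while $xt^2$ is kept fixed.

In Corollary 3.7, the second argument in (3.8) tends to $3\lambda/2$, which settles $\lambda=0$. If $\lambda>0$, then $G/\ell=\gamma e^Lq/\ell\to\infty$. Since $\psi(t)$ decreases and $\psi(t)/(2Q(t))$ increases, $\Gamma(\infty,y)=\psi(t)$ at $2Q(t)=\min\{1,y\}$. □

*H. Proof of Theorems 3.8 and 3.9*

In Theorem 3.8, $\gamma=KG/M=O(1)$. By (D.1), only $o(M)$ sensors have $p_i>e^{-L/2}$, and each of them satisfies $ED(P_{i,\theta_i}\|P_{i,0})\le\gamma/2$.

For the other sensors, apply Lemma D.1 with $\tau^2=L$ and $\varepsilon=1/2$, and use the bound $\theta_i^2/2$ when $|\theta_i|>\tau/2$. This gives

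$$ED(P_{i,\theta_i}\|P_{i,0})\le o(\gamma)+2E\theta_i^4/L=o(\gamma),$$

because $E\theta_i^4\le3(\gamma\max_jc_{ij}^2+\gamma^2)$. Thus

$$I(\mathbf s;\mathbf U)\le\sum_iED(P_{i,\theta_i}\|P_{i,0})=o(M\gamma)=o(K\ell).$$

By (C.2), Lemma 3.2 applies with $y=0$.

For Theorem 3.9, the proofs of Lemmas 3.2-3.4 remain valid for a central scheduler, and they give both lower bounds. If $r=\infty$, the local scheme already attains the bound.

If $r<\infty$, consider the scheme of Section IV with $u=d$ and the nominal budget $Me^{-\ell/d}$. Since $d>r$, conditions (4.2)-(4.4) hold for that budget whenever $f<\min\{1,t^2\liminf G/(2\ell)\}$.

The scheduler runs the decoder itself. If at most $m/d$ coordinates are accepted, it activates only the above-threshold sensors whose cells contain an accepted coordinate. Otherwise it activates none. In the first case the FC obtains the same estimate, since accepted coordinates keep all their votes and no other coordinate gains any. By Appendix E, the expected number of acceptances is at most $K+o(K)$. The second case therefore has probability $O(K/m)=o(1)$, and its normalized error is $1$. Passing to subsequences and optimizing over $f$, $t$ and $A$ finishes the proof. □
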